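# The Revised Hiemstra-Jones Hypothesis Characterizes Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Hui, Lv, Wong and Zhu (2017) revised the Hiemstra-Jones (HJ) test of nonlinear Granger causality so that it compares observations a fixed distance $l$ apart. We ask which time series satisfy the revised null hypothesis. Fix any $l$, any lead length and any radius. For mixing series without ties, we prove that the hypothesis holds for all lag lengths and after all one-to-one transformations of the two variables if and only if the series are independent. In this form it therefore has no causal direction. If the series are dependent and have analytic densities, an arbitrarily small increasing change of scale makes the hypothesis fail in both directions, for every $l$ and all long lag lengths. For nondegenerate Gaussian series, the hypothesis at all radii and lag lengths implies independence without any transformation. We also determine, for lead and lag lengths one, which series satisfy the original HJ hypothesis after all transformations.

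**Keywords:** Correlation integral, Hiemstra-Jones test, Independence, Nonlinear Granger causality.

## 1 Introduction

The notion of causality introduced by Granger (1969) is useful in economics and finance because it has a direction. For a strictly stationary series $\{(X_t,Y_t)\}$, the past of $X$ may help to predict $Y$ although the past of $Y$ does not help to predict $X$. When stated through conditional distributions, the notion is also unchanged by one-to-one transformations of either variable, such as logarithms.

Building on Baek and Brock (1992), Hiemstra and Jones (1994) proposed a widely used nonparametric test. It replaces non-causality by an identity between four probabilities that two stretches of the series are close. Diks and Panchenko (2005, 2006) showed that non-causality does not imply this identity. They expressed the discrepancy as a covariance and gave models in which the test rejects wrongly with probability tending to one. In their analysis the two stretches are independent copies.

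Bai et al. (2017a) pointed out that the four probabilities depend on the distance $l$ between the stretches. They formulated a hypothesis for each $l$, proposed a test of it, and reported no over-rejection in simulations. Bai et al. (2017b) extended the test to multivariate series. In the null cases simulated in both papers, the two series are independent.

This raises a question which, to our knowledge, has not been studied: which *dependent* series satisfy the revised hypothesis? We show that, among mixing series without ties, none do, once the hypothesis is required to share the invariance of Granger's definition. This gives a complete description of the null set, for a hypothesis that the results of Diks and Panchenko do not cover. We also describe the null set of the original hypothesis in their three-variable setting.

Two other works are related. Dechert (1988) characterized serial independence of a single Gaussian process through the correlation integral. Andriollo (2026) showed that causality in the opposite direction affects the variance of portmanteau statistics. For the revised HJ statistic, it affects the probability limit.

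Section 2 recalls the test and Section 3 states our results. Section 4 gives examples concerning the assumptions, Section 5 examines a simulation design of Bai et al. (2017a), and Section 6 concludes. The theorems are proved in the Appendix.

## 2 The Revised Hiemstra-Jones Test

Throughout, $\{(X_t,Y_t)\}_{t\in\mathbb Z}$ is strictly stationary with values in $\mathbb R^2$.

**Definition 2.1.** The series $\{Y_t\}$ does not Granger cause $\{X_t\}$ if $X_0$ and $(Y_t)_{t<0}$ are conditionally independent given $(X_t)_{t<0}$.

Fix a spacing $l\ge1$, a lead length $m\ge1$, lag lengths $L_x,L_y\ge1$ and a radius $e>0$. For an interval $I$ of integers, let
$$A_I=\{|X_{t+l}-X_t|<e\text{ for all }t\in I\},\qquad B_I=\{|Y_{t+l}-Y_t|<e\text{ for all }t\in I\}.$$
The four probabilities are
$$\begin{aligned}
C_1&=P(A_{[-L_x,m-1]}\cap B_{[-L_y,-1]}), & C_3&=P(A_{[-L_x,m-1]}),\\
C_2&=P(A_{[-L_x,-1]}\cap B_{[-L_y,-1]}), & C_4&=P(A_{[-L_x,-1]}).
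\end{aligned}$$
Bai et al. (2017a) express non-causality from $Y$ to $X$ by $C_1/C_2=C_3/C_4$. We write this as
$$H_0:\quad \Delta\equiv C_1C_4-C_2C_3=0. \tag{1}$$
The hypothesis for the opposite direction is obtained by exchanging $X$ and $Y$.

Their statistic is $T_n=\sqrt n(\hat C_1/\hat C_2-\hat C_3/\hat C_4)$, where $\hat C_j$ is the frequency of the corresponding event over $n$ consecutive time shifts. If $\Delta\ne0$, then $C_2,C_4>0$, and for an ergodic series
$$T_n/\sqrt n\longrightarrow\Delta/(C_2C_4)\quad\text{almost surely}. \tag{2}$$
The test then rejects with probability tending to one, for any critical value of order $o_P(\sqrt n)$.

For Borel maps $f,g:\mathbb R\to\mathbb R$, let $\Delta(f,g)$ be the value of $\Delta$ for the series $\{(f(X_t),g(Y_t))\}$. We use the following conditions.

* **(M) Mixing.** If $\xi,\zeta$ are bounded functions of finitely many of the variables $X_t,Y_t$, the covariance of $\xi$ with the $n$-th time shift of $\zeta$ tends to zero.
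* **(T) No ties.** $X_0$ and $Y_0$ have no atoms, and $P(X_s=X_t)=P(Y_s=Y_t)=0$ for $s\ne t$.
* **(A) Analytic densities.** Every finite subfamily of the variables $X_t,Y_t$ has a density that is real analytic on the whole Euclidean space.

Strong mixing of the pair, at any rate, implies (M). Condition (A) implies (T), and it holds when the finite-dimensional characteristic functions decay exponentially. It therefore covers any series observed with independent Gaussian measurement errors. It also covers stable VARMA models with independent normal or Student $t$ innovations.

## 3 A Characterization of the Null Hypothesis

If the two series are independent, then $C_1=C_3P(B_{[-L_y,-1]})$ and $C_2=C_4P(B_{[-L_y,-1]})$. Thus (1) holds, and it continues to hold after any transformations. Our main result is the converse.

**Theorem 3.1.** *Assume (M) and (T), and fix $l\ge1$, $m\ge1$ and $e>0$. The following are equivalent.*

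1. *The series $\{X_t\}$ and $\{Y_t\}$ are independent.*
2. *$\Delta(f,g)=0$ for all $L_x,L_y\ge1$ and all Borel maps $f,g$.*
3. *For infinitely many $L$, we have $\Delta(f,g)=0$ with $L_x=L_y=L$ for all one-to-one Borel maps $f,g$.*

*More precisely, if the series are dependent, there is a number $L_0(l)$, depending only on $l$ and their joint law, with the following property. For all $m$, all $e$ and all $L_x,L_y\ge L_0(l)$, some one-to-one pair has $\Delta(f,g)\ne0$.*

The theorem includes the usual choice $m=1$, $L_x=L_y$. Since statement 1 is symmetric in $X$ and $Y$, the invariant hypothesis from $Y$ to $X$ is equivalent to the invariant hypothesis from $X$ to $Y$.

The proof uses the fact that the comparisons of time $t$ with time $t+l$ form at most $l$ chains. Varying $f$ and $g$ reveals the joint distribution of the chains up to permuting and reversing them, and the number of these symmetries stays bounded as the lag lengths grow. The dependence between two mixing series accumulates over time, so a bounded number of symmetries cannot conceal it.

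The transformations in Theorem 3.1 may be discontinuous. Under (A), a slight increasing distortion is enough. Let $\mathcal U$ be the set of $C^1$ maps $f:\mathbb R\to\mathbb R$ with
$$\|f-\mathrm{id}\|_{C^1}\equiv\sup_x|f(x)-x|+\sup_x|f'(x)-1|<1,$$
equipped with the distance given by this norm. Each such map is an increasing diffeomorphism.

**Theorem 3.2.** *Assume (M) and (A), fix $e>0$, and suppose that the two series are dependent. There are numbers $L_0(l)$ and a dense $G_\delta$ subset of $\mathcal U\times\mathcal U$ with the following property. For each $(f,g)$ in this subset, the series $\{(f(X_t),g(Y_t))\}$ violates (1) in both directions, for every $l\ge1$, every $m\ge1$ and all $L_x,L_y\ge L_0(l)$.*

By (2), the test then reports two-way causality in large samples. This is so even if the true causality runs one way, or if the dependence is purely contemporaneous.

For Gaussian series no transformation is needed.

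**Theorem 3.3.** *Let $\{(X_t,Y_t)\}$ be Gaussian and satisfy (M), with all finite-dimensional covariance matrices nonsingular. Fix $l\ge1$ and $m\ge1$. Then (1) holds for all $L_x=L_y\ge1$ and all $e>0$ if and only if the series are independent. If they are dependent, there is a lag length $L_x=L_y$ at which (1) holds for only finitely many $e$ in any bounded interval.*

The original HJ hypothesis, in the form studied by Diks and Panchenko, behaves differently. In $A_I$ and $B_I$, replace $(X_{t+l},Y_{t+l})$ by $(X'_t,Y'_t)$, where the primed series is an independent copy. Write $\Delta_\infty(f,g)$ for the resulting quantity.

If $X_0$ is independent of $(X_t,Y_t)_{t<0}$, then the lead event is independent of the lag events. Hence $\Delta_\infty(f,g)=0$ for all parameters and all $f,g$, however strongly $X$ causes $Y$. The loss of direction in Theorem 3.1 is therefore due to the finite spacing. For lengths one we can list all cases.

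**Theorem 3.4.** *Assume (T), let $m=L_x=L_y=1$ and fix $e>0$. Then $\Delta_\infty(f,g)=0$ for all one-to-one Borel maps $f,g$ if and only if $Y_{-1}$ is independent of $(X_{-1},X_0)$, or $X_0$ is independent of $(X_{-1},Y_{-1})$.*

## 4 Examples

**Example 1: (T) cannot be omitted from Theorem 3.1.** Let the $X_t$ be independent fair coin tosses and let $Y_t=X_{t-1}$. The event $|f(X_{t+l})-f(X_t)|<e$ is either certain or equal to $\{X_{t+l}=X_t\}$. For $t\ge0$, these events are jointly independent of $(X_s)_{s<l}$, which determines both lag events. Thus $\Delta(f,g)=0$ for all parameters and all $f,g$, although the series are dependent.

**Example 2: in Theorem 3.2, analytic cannot be weakened to $C^\infty$.** Fix $l$, and let the $Y_t$ be independent with standard normal density $\varphi$. Choose nonzero smooth functions $a_0,a_1,a_2,a_3$ with $|a_i|\le1$ and $Ea_i(Y_0)=0$, supported in $(0,1)$, $(3,4)$, $(1,2)$ and $(2,3)$ respectively. Put
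$$\theta_t=\prod_{i=0}^3a_i(Y_{t-4l+il}).$$
Given $\{Y_t\}$, let the $X_t$ be independent with densities $\varphi(x)(1+\theta_t\tanh x)$. The pair is finitely dependent and has positive $C^\infty$ finite-dimensional densities.

Let $g$ be monotone, and let $B$ be the event $B_I$ for $\{g(Y_t)\}$. We claim that
$$E\Big[1_B\prod_{t\in S}\theta_t\Big]=0\quad\text{for every finite nonempty }S\subset\mathbb Z. \tag{3}$$
If two factors $\theta_t$ share a variable, their product vanishes because the supports are disjoint. Otherwise, pick $t\in S$ and put $s=t-4l$.

* If $s<\min I$, then $B$ does not involve $Y_s$, and integrating over $Y_s$ gives zero.
* If $s>\max I$, the same applies to $Y_{s+2l}$.
* If $s\in I$, note that on $\{\theta_t\ne0\}$ both $Y_{s+2l}$ and $Y_{s+3l}$ lie between $Y_s$ and $Y_{s+l}$. The constraint at $s$ then implies every constraint involving $Y_{s+2l}$. So $1_B$ is constant as $Y_{s+2l}$ ranges over $(1,2)$, and integrating over this variable gives zero.

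This proves (3). Expanding the conditional density of finitely many $X_t$, we see that $B$ is independent of $\{X_t\}$. Hence (1) holds at this $l$ in both directions, for all $m,L_x,L_y,e$ and all monotone transformations.

Taking $g$ constant in (3) shows that the $X_t$ are independent standard normal. However, the conditional mean of $X_t$ given the joint past is $\theta_t\int x\tanh(x)\varphi(x)\,dx$, which is not almost surely zero. So $Y$ Granger causes $X$, and no choice of the other parameters reveals this through (1).

## 5 Illustration

The effect can already occur at $m=L_x=L_y=1$, without transformations. In Case 1 of the simulations of Bai et al. (2017a), the pairs $(X_t,Y_{t-1})$ are independent standard bivariate normal with correlation $\rho$. Here $Y_t$ is independent of the joint past. Thus $X$ does not Granger cause $Y$, and the original HJ hypothesis holds from $X$ to $Y$.

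Let $h=e/\sqrt2$. For standard jointly normal $N_1,N_2$ with correlation $r$, Mehler's expansion in the Hermite polynomials $He_k$ gives
$$\begin{aligned}
Q(r)&\equiv P(|N_1|<h\mid|N_2|<h)-P(|N_1|<h)\\
&=\frac{4\varphi(h)^2}{P(|N_1|<h)}\sum_{k\ge1}\frac{He_{2k-1}(h)^2}{(2k)!}\,r^{2k}.
\end{aligned}$$
This is positive for $r\neq0$.

Take $l=2$. From $Y$ to $X$, the differences $X_2-X_0$ and $Y_1-Y_{-1}$ have correlation $\rho$, and $X_1-X_{-1}$ is independent of both. The limit in (2) is $Q(\rho)$.

From $X$ to $Y$, the differences $Y_2-Y_0$ and $X_1-X_{-1}$ have correlation $-\rho/2$, and $Y_1-Y_{-1}$ is independent of both. The limit is $Q(\rho/2)$.

For every $\rho\ne0$ and every $e$, the revised test therefore rejects in the false direction with probability tending to one. The false direction at $\rho=0.8$ has exactly the same limit as the true direction at $\rho=0.4$. Rejections in both directions, such as those reported by Bai et al. (2017a) for stock returns and volume changes, thus do not by themselves establish feedback.

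## 6 Concluding Remarks

At a fixed spacing, the lag events of the HJ hypothesis involve observations up to time $l-1$, while the lead event begins at time $0$. This overlap removes the direction from the hypothesis. For mixing series without ties, the revised hypothesis holds at all lag lengths and on all scales exactly when the series are independent. A rejection is evidence of dependence, but it need not indicate which series causes the other.

The threshold $L_0(l)$ necessarily depends on the law, since the dependence may occur only at a remote lag. Also, Theorem 3.2 does not assert that the untransformed series violates (1). We do not know whether Theorem 3.3 extends to all series satisfying (M) and (A).

## Appendix

### A1: Three lemmas

For an interval $I$, let $G_I$ be the graph with vertex set $I\cup(I+l)$ and edges $\{t,t+l\}$, $t\in I$. It is a disjoint union of at most $l$ paths and has no isolated vertices. Its automorphisms permute and reverse the paths, so there are at most $2^ll!$ of them. Put
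$$G_1=G_{[-L_x,m-1]},\qquad G_0=G_{[-L_x,-1]},\qquad\Lambda=G_{[-L_y,-1]},$$
and let $\Gamma$ be the disjoint union of $G_1$ and $G_0$.

Write $X_G$ for the vector indexed by the vertices of $G$. Let $X'$ be a copy of $X$ independent of $(X,Y)$, and define the signed measure
$$\sigma=\mathcal L(X_{G_1},X'_{G_0},Y_\Lambda)-\mathcal L(X'_{G_1},X_{G_0},Y_\Lambda).$$
With $K_f(x,x')=1\{|f(x)-f(x')|<e\}$ and products taken over edges, we have
$$\Delta(f,g)=\int\prod_{uv\in\Gamma}K_f(x_u,x_v)\prod_{uv\in\Lambda}K_g(y_u,y_v)\,d\sigma(x,y). \tag{A.1}$$
Let $\bar\sigma$ be the sum of the images of $\sigma$ under the coordinate permutations in $\operatorname{Aut}\Gamma\times\operatorname{Aut}\Lambda$.

Call a set $S\subseteq\mathbb Z/l\mathbb Z$ *dependent* if $(X_t:t\bmod l\in S)$ is not independent of $\{Y_t\}$. The first lemma is a finite-window form of the standard fact that an absolutely continuous joining of mixing systems is their product. For joinings, see Glasner (2003).

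**Lemma A1.** *Assume (M), let $S$ be dependent and let $M<\infty$. Let $\mu_L$ be the joint law of $(X_t:-L\le t<0,\ t\bmod l\in S)$ and $(Y_t:-L\le t<0)$. For all large $L$, there are no measures $\alpha,\beta$ of mass at most one with $\mu_L\le M\,\alpha\otimes\beta$.*

*Proof.* There are centered variables $\xi,\zeta$, bounded by one, with $c=E\xi\zeta\ne0$, where $\xi$ depends on finitely many $X_t$ with $t\bmod l\in S$ and $\zeta$ on finitely many $Y_t$. After a shift by a multiple of $l$, all these times are negative. Let $\xi_j,\zeta_j$ be their shifts by $-jl$, and put $Z=n^{-1}\sum_{j=1}^n\xi_j\zeta_j$.

Then $|Z|\le1$ and $EZ=c$. Under the product of the laws of the two series, the second moment of $Z$ is
$$v_n=n^{-2}\sum_{i,j=1}^nE[\xi_i\xi_j]\,E[\zeta_i\zeta_j],$$
which tends to zero by (M). Put $\eta=|c|/4$ and fix $n$ with $M\eta^{-2}\sqrt{v_n}<|c|/2$. Let $L$ be so large that $Z$ involves only times in $[-L,-1]$.

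Suppose that $\mu_L\le M\alpha\otimes\beta$. The marginals $\mu',\mu''$ of $\mu_L$ have densities $p,q$ with respect to $\alpha,\beta$. They satisfy $\mu'(p<\eta)\le\eta$ and $\mu''(q<\eta)\le\eta$. On $\{p\ge\eta\}\times\{q\ge\eta\}$ we have $\mu_L\le M\eta^{-2}\mu'\otimes\mu''$. Therefore
$$|c|\le E|Z|\le2\eta+M\eta^{-2}\sqrt{v_n}<|c|,$$
a contradiction. $\square$

**Lemma A2.** *Assume (M), and suppose that the two series are dependent. There is $L_0(l)$ such that $\bar\sigma\ne0$ for all $m\ge1$ and all $L_x,L_y\ge L_0(l)$.*

*Proof.* The set $\mathbb Z/l\mathbb Z$ is dependent and the empty set is not. Let $k\ge1$ be the least size of a dependent set, and let $\mathcal D$ be the family of dependent sets of size $k$. By stationarity $\mathcal D$ is closed under translation, so some member of it contains $0$.

Put $M=2^l(2^ll!)^2$. Choose $L_0\ge l$ so that the conclusion of Lemma A1 holds at $L=L_0$ for every $S\in\mathcal D$. Suppose that $\bar\sigma=0$ for some $m$ and some $L_x,L_y\ge L_0$.

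*Step 1: a linear identity.* For $i=0,1$ and each residue $r$, let $P^i_r$ be the path of $G_i$ in that residue class. Then $P_r^0\subseteq P_r^1$, and the inclusion is strict for $r=0$.

Let $w$ be a bounded Borel function on $\mathcal W=\bigsqcup_{n\ge2}\mathbb R^n$ that is invariant under reversing the coordinates, and put $W^i_r=w(X_{P^i_r})$. Let $H=h(Y_\Lambda)$, where $h$ is bounded and $\operatorname{Aut}\Lambda$-invariant and $EH=0$.

For real $z$, the product of $1+zw(x_P)$ over all components $P$ of $\Gamma$ is $\operatorname{Aut}\Gamma$-invariant. Since $\bar\sigma=0$, its product with $h(y)$ has $\sigma$-integral zero. That is,
$$E\Big[H\prod_r(1+zW_r^1)\Big]E\Big[\prod_r(1+zW_r^0)\Big]=E\Big[H\prod_r(1+zW_r^0)\Big]E\Big[\prod_r(1+zW_r^1)\Big].$$
Now $E[H\prod_{r\in S}W^i_r]=0$ unless $S$ is dependent. The coefficient of $z^k$ therefore gives
$$\sum_{S\in\mathcal D}E\Big[H\prod_{r\in S}W_r^1\Big]=\sum_{S\in\mathcal D}E\Big[H\prod_{r\in S}W_r^0\Big]. \tag{A.2}$$

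*Step 2: separating the two sides.* Let $n_i(S)$ be the total number of vertices of the paths $P^i_r$, $r\in S$. A set with $n_1(S)=n_0(S)$ contributes the same term to both sides of (A.2), and we cancel it. The remaining sets have $n_1(S)>n_0(S)$, and they include every member of $\mathcal D$ that contains $0$.

Let $n_*$ be the minimum of $n_0(S)$ over the remaining sets, and let $\mathcal M\ne\emptyset$ be the family of remaining sets attaining it. Replace $w$ by the function equal to $\varepsilon^nw$ on $\mathbb R^n$. The left side then contains only powers of $\varepsilon$ above $n_*$. The coefficient of $\varepsilon^{n_*}$ gives
$$\sum_{S\in\mathcal M}E\Big[H\prod_{r\in S}w(X_{P_r^0})\Big]=0 \tag{A.3}$$
for all such $w$ and $h$.

*Step 3: independence after a bounded randomization.* Make the following uniform random choices, independently of the data and of one another: a set $S\in\mathcal M$, an ordering of its $k$ elements, an orientation of each of the $k$ paths, and an automorphism of $\Lambda$. There are at most $M$ equally likely outcomes.

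Let $X^*=(X_1^*,\dots,X_k^*)\in\mathcal W^k$ list the vectors $X_{P_r^0}$, $r\in S$, in the chosen order and orientations. Let $Y^*$ be $Y_\Lambda$ permuted by the chosen automorphism.

Take bounded Borel functions $u_1,\dots,u_k$ on $\mathcal W$ and $v$ on $\mathbb R^\Lambda$. Let $w_j$ be the average of $u_j$ and its reversal. Let $h$ be the average of $v$ over $\operatorname{Aut}\Lambda$, minus $Ev(Y^*)$. Insert $w=\sum_jc_jw_j$ in (A.3) and take the coefficient of $c_1\cdots c_k$. This yields
$$\operatorname{Cov}\Big(\prod_{j=1}^ku_j(X_j^*),\,v(Y^*)\Big)=0.$$
Hence $X^*$ and $Y^*$ are independent.

Given one outcome of the random choices, the law of $(X^*,Y^*)$ is thus at most $M\,\mathcal L(X^*)\otimes\mathcal L(Y^*)$. On that outcome, $X^*$ and $Y^*$ are fixed rearrangements of $(X_{P^0_r})_{r\in S}$ and $Y_\Lambda$, with $S\in\mathcal D$. Restrict $\mathcal L(X^*)$ to the corresponding component of $\mathcal W^k$, undo the rearrangements, and integrate out the times outside $[-L_0,-1]$. We obtain $\mu_{L_0}\le M\alpha\otimes\beta$ with $\alpha,\beta$ of mass at most one, contrary to Lemma A1. $\square$

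The third lemma passes from $\bar\sigma$ to actual transformations. It uses the inclusion–exclusion device familiar from counting graph homomorphisms (Lovász, 2012).

Consider a disjoint union of paths without isolated vertices. Number its vertices $1,\dots,d$ so that every edge has the form $\{i,i+1\}$, and let $\mathcal E$ be the set of these $i$. Call maps $(f_F)_{F\subseteq\mathcal E}$ a *switching family* if
$$K_{f_F}=K_{f_\emptyset}+\sum_{i\in F}D_i\qquad\text{for all }F\subseteq\mathcal E,$$
where, for some disjoint intervals $J_1,\dots,J_d$, each $D_i$ is symmetric and vanishes outside $(J_i\times J_{i+1})\cup(J_{i+1}\times J_i)$. The *weight* of the family is
$$\chi(x)=\prod_{i=1}^d1_{J_i}(x_i)\prod_{i\in\mathcal E}D_i(x_i,x_{i+1}).$$

**Lemma A3.** *Let $(f_F)$ and $(g_{F'})$ be switching families for $\Gamma$ and $\Lambda$, with weights $\chi$ and $\chi'$. If $\int\chi(x)\chi'(y)\,d\bar\sigma\ne0$, then $\Delta(f_F,g_{F'})\ne0$ for some $F,F'$.*

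*Proof.* We claim that
$$\sum_{F\subseteq\mathcal E}(-1)^{|\mathcal E\setminus F|}\prod_{uv\in\Gamma}K_{f_F}(x_u,x_v)=\sum_{\pi\in\operatorname{Aut}\Gamma}\chi(x_{\pi(1)},\dots,x_{\pi(d)}). \tag{A.4}$$
Expand the products on the left. A term survives the alternating sum exactly when it contains every $D_i$. Since it has $|\mathcal E|$ factors, it then contains each $D_i$ once and nothing else.

If such a term is nonzero at $x$, every $x_u$ lies in a unique interval $J_{\tau(u)}$, and $\tau$ maps the edges of $\Gamma$ bijectively onto themselves. As there are no isolated vertices, $\tau$ is onto and hence an automorphism. The term equals the summand on the right with $\pi=\tau^{-1}$. Conversely, each nonzero summand on the right comes from exactly one such term. This proves (A.4).

Multiply (A.4) by the same identity for $\Lambda$ and integrate against $\sigma$. By (A.1), the integral $\int\chi\chi'\,d\bar\sigma$ is a signed sum of the numbers $\Delta(f_F,g_{F'})$. $\square$

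### A2: Proof of Theorem 3.1

We have seen that 1 implies 2, and 2 clearly implies 3. It remains to prove the last assertion. Take $L_0(l)$ from Lemma A2, so that $\bar\sigma\ne0$.

By (T), $\bar\sigma$ is concentrated on the open set where the $x$-coordinates are distinct and the $y$-coordinates are distinct. This set is a countable disjoint union of half-open dyadic cubes. One of them, say $\prod_iJ_i\times\prod_jJ'_j$, therefore has nonzero measure. Dyadic intervals of equal length are equal or disjoint, and the cube contains no ties. So the $J_i$ are pairwise disjoint, as are the $J'_j$.

For $F\subseteq\mathcal E$, put $c_1=0$. Let $c_{i+1}-c_i$ equal $2e/3$ if $i\in F$, and $2e$ otherwise. Define
$$f_F(x)=\frac e{20}\tanh x+\begin{cases}c_i,&x\in J_i,\\-2e,&x\notin\bigcup_iJ_i.\end{cases}$$
This map is one-to-one. We have $K_{f_F}(x,x')=1$ exactly when $x,x'$ lie in the same one of the $d+1$ pieces, or in $J_i$ and $J_{i+1}$ for some $i\in F$. So $(f_F)$ is a switching family whose weight is the indicator of $\prod_iJ_i$.

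Construct $(g_{F'})$ in the same way. Lemma A3 gives a one-to-one pair with $\Delta\ne0$. $\square$

### A3: Proof of Theorem 3.2

Let $L_0(l)$ be the larger of the numbers given by Lemma A2 for the two directions. Fix a direction, $l$, $m$ and $L_x,L_y\ge L_0(l)$. There are countably many such choices, and $\mathcal U$ is isometric to an open ball of a Banach space. By Baire's theorem, it suffices to show that $\{(f,g):\Delta(f,g)\ne0\}$ is open and dense in $\mathcal U\times\mathcal U$.

The events $|f(X_{t+l})-f(X_t)|=e$ and their analogues for $g$ have probability zero. Hence $\Delta$ is continuous by dominated convergence, and the set is open.

For density, fix $(f_0,g_0)\in\mathcal U\times\mathcal U$. By (A) and Lemma A2, $\bar\sigma$ has an analytic density that is not identically zero. The corresponding measure for $\{(f_0(X_t),g_0(Y_t))\}$ is its image under a diffeomorphism. It therefore has a continuous density $s$ that is nonzero on a dense set.

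Let $d,d'$ be the numbers of vertices of $\Gamma,\Lambda$. There are points with $s\ne0$ arbitrarily near
$$z_0=\big((e,2e,\dots,de),\,(e,2e,\dots,d'e)\big).$$
Diffeomorphisms $C^1$-close to the identity move the coordinates of such a point to those of $z_0$. After composing $f_0,g_0$ with them, we may assume that $s(z_0)\ne0$.

Put $J_i=[ie-\delta,ie+\delta]$ for $i\in\mathbb Z$. Choose $0<\delta<e/4$ so that $s$ is nonzero and of constant sign on $\prod_{i=1}^{d}J_i\times\prod_{j=1}^{d'}J_j$.

Let $b\ge0$ be smooth, with compact support in $(-\delta,\delta)$ and $b(0)>0$. For small $\varepsilon>0$, the map $\psi(u)=u+\varepsilon b(u)$ is an increasing diffeomorphism of $[-\delta,\delta]$. For $F\subseteq\mathcal E$, let $\nu(i)=|\{j\in F:j<i\}|$. With powers denoting iteration, define
$$f_F(ie+u)=ie+\psi^{-\nu(i)}(u)\qquad(i\in\mathbb Z,\ |u|\le\delta),$$
and let $f_F(x)=x$ elsewhere. Since $\nu(i)\le d$, we have $\|f_F-\mathrm{id}\|_{C^1}\to0$ as $\varepsilon\to0$.

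For $x\le x'$, we have $K_{f_F}(x,x')=1$ exactly when $x'<f_F^{-1}(f_F(x)+e)$. If $x=ie+u\in J_i$ with $i\in F$, this threshold is $(i+1)e+\psi(u)$. For every other $x$ it is $x+e$. So $(f_F)$ is a switching family, with
$$D_i\big(ie+u,(i+1)e+u'\big)=1\{u\le u'<\psi(u)\}.$$
Its weight is nonnegative. Since $\psi(0)>0$, the weight equals one at $x_i=ie+u_i$ whenever $u_1<\dots<u_d$ are all sufficiently near zero. Such points form a set of positive Lebesgue measure.

Construct $(g_{F'})$ in the same way. Then $\int\chi\chi's\ne0$, and Lemma A3 gives $\Delta(f_F\circ f_0,\,g_{F'}\circ g_0)\ne0$ for some $F,F'$. These pairs approach $(f_0,g_0)$ as $\varepsilon\to0$. $\square$

### A4: Proof of Theorem 3.3

Only necessity and the last assertion need proof. Put $U_t=X_{t+l}-X_t$ and $V_t=Y_{t+l}-Y_t$. These variables are centered and jointly Gaussian, and every finite subfamily is nonsingular. Suppose that (1) holds for all $L_x=L_y=L$ and all $e$. Write
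$$U^+=(U_0,\dots,U_{m-1}),\qquad U^-=(U_{-L},\dots,U_{-1}),\qquad V^-=(V_{-L},\dots,V_{-1}).$$

*Step 1: small radii.* Let $\|\cdot\|$ be the maximum norm. A centered Gaussian vector $N\in\mathbb R^d$ with nonsingular covariance $\Sigma$ satisfies
$$P(\|N\|<e)\sim(2e)^d(2\pi)^{-d/2}(\det\Sigma)^{-1/2}\qquad(e\to0).$$
Hence (1) gives
$$\det\operatorname{Var}(U^+\mid U^-,V^-)=\det\operatorname{Var}(U^+\mid U^-).$$
Both matrices are positive definite and the first is at most the second, so they are equal. Thus $U^+$ and $V^-$ are conditionally uncorrelated given $U^-$. Taking $L=j+k$ and shifting time, we get
$$\operatorname{Cov}(V_0,U_k\mid U_{-j},\dots,U_{k-1})=0\qquad(j\ge0,\ k\ge1).$$
Let $R_j$ be the residual of the regression of $V_0$ on $U_{-j},\dots,U_0$. Induction on $k$ shows that $R_j$ is orthogonal to every $U_t$ with $t\ge-j$.

*Step 2: differences are not white noise.* Let $Z$ be a finite linear combination of the $U_t$, with time shifts $Z_s$. The sum $Z_1+\dots+Z_n$ telescopes, so its variance is bounded in $n$. If the $Z_s$ are uncorrelated, it follows that $Z=0$.

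Apply this to $Z=R_{j-1}-R_j$, $j\ge1$. This is a combination of $U_{-j},\dots,U_0$ that is orthogonal to all $U_t$ with $t>-j$. It is therefore orthogonal to its own forward shifts, and $R_{j-1}=R_j$.

So $R_0=V_0-cU_0$, for a constant $c$, is orthogonal to all $U_t$. By stationarity, the series $\{V_t-cU_t\}$ is independent of $\{U_t\}$.

*Step 3: the constant $c$ is zero.* By Step 2, there is a least $p\ge1$ with $EU_0U_p\ne0$. Take $L=\max(1,p-m+1)$ and $W=U_{-L}$. The components of $U^-$ are then independent, and $W$ is the only one correlated with $U^+$. Consequently
$$U^+=N_1+Wa_1,\qquad(U_{-L+1},\dots,U_{-1},V^-)=N_2+Wa_2,$$
where $N_1,N_2,W$ are independent, centered and nonsingular Gaussian, and $a_1\ne0$. If $c\ne0$, then also $a_2\ne0$.

Put $\phi_i(w)=P(\|N_i+wa_i\|<e)$. Conditioning on $W$ gives a covariance representation of the kind used by Diks and Panchenko (2006):
$$\Delta=P(|W|<e)^{L+1}\operatorname{Cov}\big(\phi_1(W),\phi_2(W)\,\big|\,|W|<e\big).$$
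By the theorem of Anderson (1955), the centered Gaussian measure of a symmetric convex set translated by $wa$ is even in $w$ and nonincreasing in $|w|$. If $a_i\ne0$, then $\phi_i$ is also positive and analytic and tends to zero at infinity, so it is strictly decreasing in $|w|$.

If $c\neq0$, the covariance is that of two strictly decreasing functions of the nondegenerate variable $|W|$, and is therefore positive. This contradicts (1), so $c=0$.

*Step 4: conclusion.* With $\gamma(k)=\operatorname{Cov}(X_k,Y_0)$, we now have
$$0=\operatorname{Cov}(U_k,V_0)=2\gamma(k)-\gamma(k+l)-\gamma(k-l)\qquad(k\in\mathbb Z).$$
Thus $\gamma$ is affine on each residue class modulo $l$. It tends to zero by (M) and $L^2$ approximation, so it vanishes. The Gaussian series are therefore independent.

Finally, each $C_j$ has the form $e^d\int_{[-1,1]^d}q(eu)\,du$ with $q$ a Gaussian density. So $\Delta$ extends to an entire function of $e$. If it is not identically zero, it has finitely many zeros in each bounded interval. $\square$

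### A5: Proof of Theorem 3.4

Under either independence condition, the probabilities factor and $\Delta_\infty=0$.

For the converse, note that $\Delta_\infty$ has the form (A.1), where now $\Gamma$ consists of three disjoint edges and $\Lambda$ of one edge. The signed measure is a difference of two laws built from independent copies of $(X_0,X_{-1},Y_{-1})$. By (T), it gives no mass to ties. The construction in A2 shows that $\bar\sigma\ne0$ would produce a one-to-one pair with $\Delta_\infty\ne0$.

Hence $\bar\sigma=0$, and $C_1C_4=C_2C_3$ remains true when $K_f$ and $K_g$ are replaced by any bounded symmetric Borel kernels. We choose kernels that produce sums of squares, as in the Hilbert–Schmidt independence criterion of Gretton et al. (2005).

Enumerate the rationals as $q_1,q_2,\dots$, and put
$$u_j(x)=2^{-j}\big(1\{x\le q_j\}-P(X_0\le q_j)\big).$$
Let $v$ be bounded with $Ev(Y_{-1})=0$. For real $\lambda$, use the kernels $\lambda+\sum_ju_j(x)u_j(x')$ and $v(y)v(y')$. Define
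$$\begin{aligned}
\alpha&=\sum_i\big(E[u_i(X_0)v(Y_{-1})]\big)^2,&\gamma&=\sum_{i,j}\big(E[u_i(X_0)u_j(X_{-1})v(Y_{-1})]\big)^2,\\
\beta&=\sum_j\big(E[u_j(X_{-1})v(Y_{-1})]\big)^2,&\kappa&=\sum_{i,j}\big(E[u_i(X_0)u_j(X_{-1})]\big)^2.
\end{aligned}$$
The identity becomes
$$\big(\lambda(\alpha+\beta)+\gamma\big)\lambda=\beta(\lambda^2+\kappa)\qquad\text{for all }\lambda.$$
Thus $\alpha=\gamma=\beta\kappa=0$ for every such $v$.

If $\kappa>0$, then $v(Y_{-1})$ is orthogonal to $1$, $u_i(X_0)$, $u_j(X_{-1})$ and $u_i(X_0)u_j(X_{-1})$, for all $i,j$ and $v$. So $Y_{-1}$ is independent of $(X_{-1},X_0)$.

If $\kappa=0$, then $u_i(X_0)$ is orthogonal to $1$, $u_j(X_{-1})$, $v(Y_{-1})$ and $u_j(X_{-1})v(Y_{-1})$, for all $i,j$ and $v$. So $X_0$ is independent of $(X_{-1},Y_{-1})$. $\square$
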